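# What Does It Cost Not to Know the Next Release? Sharp Label Bounds for Certification with Reused Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

Successive model releases often behave alike, so a trusted label bought for one can help certify later ones. Mondal et al. (2026) price certification under hidden drift when the audited blocks share nothing. In that case, knowing the blocks in advance saves nothing to first order. We determine what it saves when releases overlap. Each release is a visible mixture of cells with fixed, unknown Bernoulli loss rates. As in their model, validity is required in every world, while cost and liveness are measured in the world without drift.

Suppose an auditor who knows all releases needs the labels of $n$ stand-alone audits. As the error level tends to zero, the optimal worst-case cost of an auditor who sees them one at a time is $\frac14n\ln n+O(n\ln\ln n)$ audits. If a trusted bridge restricts each cell's drift, with a radius above the safety margin, the constant is $\frac12$ instead. If the radius equals the margin, the optimal competitive ratio over $M$ releases is exactly $M$. The lower bounds apply to all adaptive, randomized certifiers. The matching certifier needs neither $n$ nor $M$, and its guarantee is independent of the number of cells.

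## 1 Introduction

Consider a team that ships a new model every week. Most updates change the outputs on a few kinds of input or alter the traffic mix. Group the input–output pairs into *cells* whose loss law stays the same across releases. The risk of release $t$ is then

$$
R_t=\sum_x\underbrace{p_t(x)}_{\text{visible without labels}}\ \underbrace{\mu_x}_{\text{needs trusted labels}} .
$$

A label on cell $x$ is useful for every release that gives $x$ weight. The best place to buy today's labels therefore depends on releases that do not yet exist.

Mondal et al. (2026) treat the case in which each block is its own cell. They prove a change-of-measure lower bound and match its rate with a certifier that handles one block at a time. We ask how far that agreement extends. The lower bound extends to all overlapping streams, and a clairvoyant auditor attains it. An online auditor cannot, and we find the loss with its leading constant.

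Our contributions, all in the Bernoulli model of Section 3, are:

- **The price of vigilance with shared cells.** At small error levels, optimal certification is equivalent to a covering problem, both offline and online (Theorem 1). Its offline value $n$ replaces the number of blocks.
- **A lower bound for online certifiers.** Some streams force $(\gamma-o(1))n\ln n$ audits, even when history is exactly right. Here $\gamma=\frac14$ under unrestricted drift, and $\gamma=\frac12$ under a nontrivial bridge wider than the margin (Theorem 2).
- **A matching certifier.** At small error levels, *multiplicative vigilance* attains both constants, with no dependence on the number of cells (Theorem 3).
- **A phase diagram.** We obtain the leading term of the optimal competitive ratio for every bridge radius at which labels are needed (Corollary 4).

Change of measure, likelihood-ratio e-values, multiplicative updates and nested-set adversaries are established tools. The new results are the $n\ln n$ law and its two sharp constants.

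## 2 Related work

**Auditing model updates.** The closest results are Theorems 1 and 11 of Mondal et al. (2026), for disjoint blocks. Balachandran (2026) proves matching label bounds for an update and handles sequences by dividing the error budget. Usama and Qadir (2026) compose certificates across updates and discuss when an audit set may be shared. Zhou et al. (2026) optimize labelling designs for update decisions. Our question concerns where to buy labels that unknown later releases will reuse.

**Sequential design.** The max–min information program used below goes back to Chernoff (1959). We use the change-of-measure inequality of Kaufmann et al. (2016). Juneja and Krishnasamy (2019) treat a single half-space hypothesis, and Bethel (1989) allocates a stratified sample for several objectives known in advance. Our test is a reverse-information-projection e-value (Grünwald et al., 2024), combined with the absorbing fallback of Mondal et al. Theorem 1 assembles these ideas.

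**Online covering.** Fractional covering with $s$ variables has competitive ratio $\Theta(\log s)$ (Buchbinder and Naor, 2009; see also Alon et al., 2009). One may replace $s$ by the largest support of a constraint (Gupta and Nagarajan, 2014). Extensions to convex objectives keep a logarithm of this kind (Buchbinder et al., 2014; Nagarajan and Shen, 2017). Applied here, these results give the logarithm of the number of cells in a release, which no function of $n$ or $M$ bounds. We borrow the form of the update and the nested adversary from this literature. Our potential is a truncated version of its entropy potentials (see Buchbinder et al., 2019).

## 3 Certification on shared cells and information models

Fix $0<q_0<q_1<1$ and let $\Delta=q_1-q_0$ be the margin. There are countably infinitely many cells. Each label bought at cell $x$ is an independent $\mathrm{Ber}(q_0+d_x)$ draw. Here $q_0$ is the historical loss rate and $d_x$ is a hidden drift, constant during the stream. Write $P_d$ for this world and $P_0$ for the world without drift.

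A *stream* $\mathbf p=(p_1,\dots,p_M)$ is a fixed sequence of finitely supported probability vectors on the cells. Release $t$ is *unsafe* if its risk is at least $q_1$, that is, if $\langle p_t,d\rangle\ge\Delta$. The allowed worlds have $d_x\in[-q_0,\rho]$. Following the source's names, we distinguish two cases.

**M0: unrestricted hidden drift.** Here $\rho=1-q_0$, and we set $\gamma=\frac14$.

**M1: trusted transport.** A declared radius $0<\rho<1-q_0$ bounds the drift of every cell, and we set $\gamma=\frac12$.

An *online* certifier sees $p_t$, buys finitely many labels at any cells, and decides whether to certify before seeing $p_{t+1}$. It may randomize, sample adaptively and reuse all earlier labels. A *clairvoyant* certifier knows $\mathbf p$ from the start. Every certifier must be honest and live:

$$
P_d(\text{some unsafe release is certified})\le\delta\ \text{ for all allowed }d,\qquad P_0(\text{all are certified})\ge1-\beta,
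$$

where $\beta\in(0,1)$ and $0<\delta<1-\beta$. Its cost is $\mathbb E_0N$, the expected number of labels under $P_0$. Put

$$
I(d)=\mathrm{kl}(q_0\|q_0+d),\qquad \kappa=\mathrm{kl}(1-\beta\|\delta),\qquad A=\kappa/I(\Delta),\qquad L=\ln(1/\delta),
$$

where $\mathrm{kl}$ is binary relative entropy. We call $A$ labels *one audit*. This is the per-block lower bound of Mondal et al.

**Constants.** Unless stated otherwise, $w:=\Delta/\rho\le\bar w$ for a fixed $\bar w<1$. The constants $C$ and $n_0$ depend only on $q_0,\rho,\bar w,\beta$, and $C$ may change from line to line. In particular, they stay bounded as $\Delta\to0$.

## 4 Why foresight matters

An *allocation* is a nonnegative vector $\lambda$ on the cells. Its mass is $|\lambda|=\sum_x\lambda_x$, and its *size*, in audits, is $\|\lambda\|=I(\Delta)|\lambda|$. It *covers* a release $p$ if

$$
F_p(\lambda):=\min\Big\{\sum_x\lambda_xI(d_x):\ 0\le d_x\le\rho,\ \langle p,d\rangle\ge\Delta\Big\}\ \ge\ 1,
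$$

with $0\cdot\infty=0$. Let $n(\mathbf p)$ be the infimum of the sizes of allocations covering every release in $\mathbf p$.

Taking $d\equiv\Delta$ shows that every cover has size at least $1$. Jensen's inequality shows that $p/I(\Delta)$ covers $p$. Hence $1\le n(\mathbf p)\le M$, and disjoint releases give $n(\mathbf p)=M$.

An *online rule* outputs allocations $\lambda^1\le\lambda^2\le\cdots$, where $\lambda^t$ covers $p_t$ and is chosen without seeing later releases.

**Theorem 1 (Price of vigilance with shared cells).**

1. Every online certifier of finite cost induces an online rule with $\mathbb E_0N=A\|\lambda^M\|$.
2. For every online rule and $\delta\le1/e$, there is an online certifier with $\mathbb E_0N\le(1+\varepsilon)A\|\lambda^M\|$ on every stream for which
$$\varepsilon:=C\ln(2LM\|\lambda^M\|)/\sqrt L\le1 .$$

Both parts also hold for clairvoyant certifiers and rules. They hold for $\rho=\Delta$ as well, with $C$ depending on $q_0,\rho,\beta$.

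The optimal clairvoyant cost is therefore $(1+o(1))\,n(\mathbf p)$ audits as $\delta\to0$. The online cost can be larger by an unbounded factor.

**Theorem 2 (Price of not knowing the next release).** Let $n\ge n_0$ and $\delta<1-\beta$. For every online certifier there is a stream with $n(\mathbf p)\le n$ and $M\le Cn(\ln n)^3/\Delta^2$ on which

$$
\mathbb E_0N\ \ge\ A\,n\,(\gamma\ln n-C\ln\ln n).
$$

This holds even if the certifier is told $n$ and $M$.

*Proof sketch.* Each release puts weight $1-w$ on one permanent core cell and spreads weight $w$ over a slowly shrinking set of rare cells. Labels on the core restrict its drift to about $\Delta/\sqrt n$. An unsafe world must then push the rare cells, on average, to within about $n^{-1/2}$ of the maximal drift.

After each release, the adversary removes the most heavily labelled part of the rare set. A clairvoyant auditor labels each part far in advance. Those labels count against unsafe worlds as soon as the part makes up about an $n^{-1/2}$ share of the rare set. They thus serve while that set shrinks by a factor $\sqrt n$, which gives a gain of $\frac12\ln n$. Under M1 they have full value throughout this period. Under M0 their value rises linearly from zero, which halves the gain. Appendix A.2 gives the proof.

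The cost is charged under $P_0$, where history predicts every cell correctly. Better untrusted advice about the losses cannot reduce it.

## 5 Multiplicative vigilance

The rule repeatedly finds an unsafe world that its allocation does not yet exclude. It adds mass to each cell in proportion to the evidence that the cell supplies against this world. A small virtual allocation lets neglected cells start growing.

Start from $\lambda=0$. When $p=p_t$ arrives, add $2^{-t}p$ to $\lambda$. While $F_p(\lambda)<1$, perform the following *step* on the support of $p$.

1. Put $b=\ln\max\{\|\lambda\|,n_0\}$.
2. Choose a drift $d$ with $\langle p,d\rangle=\Delta$ and a virtual allocation $\nu\ge\lambda$, as described below.
3. Put $g_x=\nu_xI(d_x)$ and add $g_x/b^2$ to $\lambda_x$.

When the loop ends, output $\lambda^t=\lambda$.

**Choice under M1.** Take any $d$ with entries in $[0,\rho]$, $\langle p,d\rangle=\Delta$ and $\sum_x\lambda_xI(d_x)<1$. Set

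$$
\nu_x=\lambda_x+\frac{p_xd_x}{b\,\Delta\,I(d_x)},
$$

omitting the second term when $d_x=0$.

**Choice under M0.** Write drifts as $d=\rho(1-e^{-y})$, and put

$$
J(y)=I\big(\rho(1-e^{-y})\big),\qquad \psi(y)=e^yJ'(y),\qquad \ell=\tfrac12b+2\ln b .
$$

The function $\psi$ increases continuously from $0$ to $\infty$. For $\theta>0$ define

$$
\nu_x=\max\{\lambda_x,\ \theta p_x/\psi(\ell)\},\qquad y_x=\psi^{-1}(\theta p_x/\nu_x)\in(0,\ell].
$$

As $\theta$ grows, $\sum_xp_x(1-e^{-y_x})$ moves continuously from $0$ to $1-e^{-\ell}$, which exceeds $w$ when $n_0$ is large. Choose $\theta$ so that the sum equals $w$.

**Theorem 3 (Matching upper bound).** Let $n\ge n_0$. On every stream with $n(\mathbf p)\le n$, multiplicative vigilance takes finitely many steps per release and satisfies

$$
\|\lambda^M\|\ \le\ n\,(\gamma\ln n+C\ln\ln n).
$$

The certifier obtained from Theorem 1 therefore uses at most $1+o(1)$ times this many audits as $L/\ln^2(nM)\to\infty$.

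*Proof sketch.* Compare $\nu$ with a clairvoyant cover $\lambda^*$. Cells where $\lambda^*_x/\nu_x$ is far above $\sqrt n$ can be dropped from the unsafe world at little cost, unless they already give the rule enough progress. Only a multiplicative range of about $\sqrt n$ therefore has to be climbed. Under M0 the unsafe world can retreat gradually as this ratio grows, which discounts the range linearly on the logarithmic scale. Appendix A.3 gives the proof.

### 5.1 What a bridge can and cannot buy: a phase diagram

Let $\mathcal R_\delta(M)$ be the infimum, over online certifiers, of the worst-case ratio of their cost to the optimal clairvoyant cost on streams of length $M$.

**Corollary 4 (Phase diagram).** Fix $q_0,q_1,\rho,\beta$. If $\rho<\Delta$, no labels are needed. Otherwise $\mathcal R(M)=\lim_{\delta\to0}\mathcal R_\delta(M)$ exists and is as follows, with error terms as $M\to\infty$.

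| Bridge radius | Optimal competitive ratio $\mathcal R(M)$ |
|---|---|
| $\rho=\Delta$ | exactly $M$ |
| $\Delta<\rho<1-q_0$ | $\frac12\ln M+O(\ln\ln M)$ |
| $\rho=1-q_0$ (no bridge) | $\frac14\ln M+O(\ln\ln M)$ |

The case $\rho<\Delta$ corresponds to the zero-label region of Mondal et al. (2026, Theorem 3). A bridge never increases either auditor's cost. The table shows that a bridge too wide to replace labels can help the clairvoyant auditor much more than the online one.

## 6 Limitations

Liveness and cost concern $P_0$, as in the source's lower-bound model. We do not bound the cost of certifying every safe world. Cell means must stay fixed during the stream, and releases must not be tuned on the audit labels.

The label upper bounds need $\ln(1/\delta)$ to be large compared with $\ln^2(nM)$. The hard streams use exponentially many cells. The lower-order constants are not optimized, and they deteriorate as $\rho$ approaches $\Delta$ or $1-q_0$. At practical horizons they may dominate the leading term. We report no experiments.

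## 7 Conclusion

When releases share cells, the change-of-measure bound describes a clairvoyant auditor. At small error levels, an online auditor pays a further worst-case factor of about $\frac14\ln n$ under unrestricted drift. The factor is about $\frac12\ln n$ under a nontrivial bridge wider than the margin. It remains open to find the ratio at a fixed error level for arbitrarily long streams, and for cells that keep drifting between releases.

## Appendix A: Proofs

Throughout, $n_0$ is taken sufficiently large.

### A.1 Elementary estimates

Write $\mu=q_0+d$. The function $I$ is convex, and it increases for $d\ge0$. Differentiation, Pinsker's inequality and the chi-square bound give

$$
I'(d)=\frac d{\mu(1-\mu)},\qquad I(d)\ge2d^2,\qquad I(d)\le Cd^2\ \text{ for }0\le d\le\Delta. \tag{1}
$$

In particular, $\Delta^2|\lambda|\le\|\lambda\|$ and $I(\Delta)\le C$.

Under M0 we have $\mu=1-\rho e^{-y}$, $J(y)=\rho y+q_0\ln(q_0/\mu)$ and $J'(y)=1-q_0/\mu=d/\mu$. Thus $J'$ is increasing and concave, with $J'(0)=0$ and $J'<1$. It follows that, for $c\ge0$,

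$$
\rho y-1\le J(y)\le\rho y,\qquad J\le yJ'\le2J,\qquad J(cy)\le c\max\{c,1\}J(y),\qquad J'\le\sqrt J/q_0 . \tag{2}
$$

The next lemma says that a cover also nearly excludes worlds that are nearly unsafe.

**Lemma 5.** Suppose $\lambda$ covers $p$, $0\le d_x\le\rho$, and $\langle p,d\rangle\ge(1-\sigma)\Delta$ with $\sigma\ge0$. Then $\sum_x\lambda_xI(d_x)\ge1-C\sigma\sqrt{\|\lambda\|}$.

*Proof.* If $\sigma\Delta>\rho-\Delta$, then $\sigma>1-\bar w$, and the claim is trivial because $\|\lambda\|\ge1$. Otherwise put $\tau=\sigma\Delta/(\rho-\Delta+\sigma\Delta)\le\frac12$ and $d^s=d+s(\rho-d)$. Then $\langle p,d^\tau\rangle\ge\Delta$.

For $s\le\frac12$ we have $\rho-d_x\le2(1-q_0-d^s_x)$. So (1) gives $\frac{\mathrm d}{\mathrm ds}\sqrt{I(d_x^s)}\le1/q_0$ at every cell that moves. By Minkowski's inequality,

$$
1\le\Big(\sum_x\lambda_xI(d_x^\tau)\Big)^{1/2}\le\Big(\sum_x\lambda_xI(d_x)\Big)^{1/2}+\frac{\tau\sqrt{|\lambda|}}{q_0}.
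$$

The last term is at most $C\sigma\sqrt{\|\lambda\|}$. Rearranging and squaring proves the claim. $\square$

### A.2 Proofs for Section 4

**Proof of Theorem 1, part 1.** Let $\kappa\lambda_x^t$ be the expected number of labels bought at $x$ under $P_0$ by the time of decision $t$. These vectors increase with $t$. For an online certifier they do not depend on later releases.

Let $d\ge0$ be supported on the support of $p_t$ and make $p_t$ unsafe. Suppose first that every $I(d_x)$ is finite. Release $t$ is certified with probability at least $1-\beta$ under $P_0$ and at most $\delta$ under $P_d$. By the chain rule, the relative entropy between the two transcripts up to that decision is $\kappa\sum_x\lambda^t_xI(d_x)$. By data processing it is at least $\kappa$ (Kaufmann et al., 2016, Lemma 1).

For general $d$, apply this to $(1-s)d+s\Delta$ on the support of $p_t$ and let $s\downarrow0$. Hence $\lambda^t$ covers $p_t$. $\square$

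**Proof of Theorem 1, part 2.**

*The certifier.* With probability $\beta(1-1/L)$, buy nothing and certify nothing. Otherwise draw independent unit-rate Poisson processes $\Pi_x$, one for each cell.

At release $t$, write $\lambda=\lambda^t$ and let $d^*$ attain $F_{p_t}(\lambda)$, with $d^*=0$ off the support of $p_t$. For $s>0$, let $E_t(s)$ be the likelihood ratio of $P_0$ to $P_{d^*}$ on the first $\Pi_x(s\lambda_x)$ labels of each cell $x$. Let $s_t$ be the least positive integer with

$$
P_0\big(E_t(s_t)<1/\delta\big)\le\beta_t:=\frac{\beta}{L\,t(t+1)},
$$

where the probability includes the Poisson processes. This number is deterministic. It exists by the law of large numbers, since $\ln E_t(s)$ has drift $F_{p_t}(\lambda)\ge1$ under $P_0$.

Buy whichever of these labels are missing, and certify if $E_t(s_t)\ge1/\delta$. After the first failure, stop permanently. Liveness follows from $\sum_t\beta_t\le\beta/L$.

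*Honesty.* Replacing negative drifts by zero preserves unsafety and lowers $\sum_x\lambda_xI(d_x)$. So $d^*$ minimizes this convex function over all allowed worlds in which $p_t$ is unsafe. For any such world $d$, first-order optimality gives

$$
\sum_{x:\lambda_x>0}\lambda_xI'(d_x^*)(d_x-d_x^*)\ge0 .
$$

Under $P_d$, the likelihood ratio of one label at $x$ has mean $1-I'(d_x^*)(d_x-d_x^*)$. The Poisson generating function therefore gives $\mathbb E_dE_t(s_t)\le1$. Any false certificate requires the first unsafe release to pass its test. By Markov's inequality this has probability at most $\delta$.

*Cost.* Let $Z$ be the log likelihood ratio of one label for a scalar drift $d\in[0,1-q_0)$. Put $\alpha=L^{-1/2}\le1$ and $I_\alpha(d)=(1-\mathbb E_0e^{-\alpha Z})/\alpha$. This function is convex with zero derivative at $0$, so it is nondecreasing.

Suppose $Z\le h$, where $h\ge0$. For $z\le h$ we have $z^2\le(h+2)(e^{-z}-1+z)$. Since $\mathbb E_0e^{-Z}=1$, this gives $\mathbb E_0Z^2\le(h+2)I(d)$. Also $Z\ge\ln q_0$, so Taylor's theorem yields

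$$
I_\alpha(d)\ge I(d)-\frac{\alpha\,\mathbb E_0Z^2}{2q_0}\ge\Big(1-\frac{\alpha(h+2)}{2q_0}\Big)I(d). \tag{3}
$$

Under M1, including the case $\rho=\Delta$, apply (3) to $d^*$ with a constant $h$. Under M0, take $h=\ln(L\|\lambda\|)$ and apply it to $\tilde d=(1-e^{-h})d^*$. Then $Z\le h$, and Lemma 5 gives $\sum_x\lambda_xI(\tilde d_x)\ge1-C/L$. In both cases,

$$
V:=\sum_x\lambda_xI_\alpha(d_x^*)\ge1-C\ln(2L\|\lambda\|)/\sqrt L .
$$

Markov's inequality for $E_t(s)^{-\alpha}$ gives $P_0(E_t(s)<1/\delta)\le e^{\alpha L-\alpha sV}$. With a large enough constant in $\varepsilon$, the condition $\varepsilon\le1$ ensures $V\ge\frac12$. Hence

$$
s_t\le1+\big(L+\sqrt L\ln(1/\beta_t)\big)/V .
$$

The expected number of labels is at most $(1-\beta+\beta/L)\,|\lambda^M|\max_ts_t$. Since $\kappa\ge(1-\beta)L-\ln2$, the stated bound follows. The proofs of both parts apply unchanged when the stream is known in advance. $\square$

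**Proof of Theorem 2.** Put

$$
a=\ln n,\qquad \eta=\frac{\ln a}a,\qquad k=\lceil a\rceil+1,\qquad m=\big\lfloor a(\tfrac12a-3\ln a)\big\rfloor .
$$

Let $H=I(\rho)$ under M1 and $H=\rho a/2$ under M0. Let $\xi=(1+C_1\eta)/(\gamma Ha^2)$, with $C_1$ chosen below. Let $M$ be the largest integer with $I(\Delta)\xi(M+m)\le n(1-1/a)$. Since $\xi(m+1)\le C$,

$$
I(\Delta)\,\xi M\ge n(1-C/a),\qquad M\le Cna^3/\Delta^2 . \tag{4}
$$

*The streams.* Use a core cell $o$ and the rare cells $S_1=\{1,\dots,k\}^{M+m}$. Given digits $i_1,\dots,i_{M+m}$, define

$$
D_t=\{x\in S_t:x_t=i_t\},\qquad S_{t+1}=S_t\setminus D_t .
$$

For $t\le M$, release $p_t$ puts weight $1-w$ on $o$ and spreads weight $w$ uniformly over $S_t$. Writing $d_x=\rho(1-v_x)$ on the rare cells, $p_t$ is unsafe exactly when

$$
\Delta\cdot\operatorname{avg}_{S_t}v\le(1-w)\,d_o . \tag{5}
$$

*Every such stream has $n(\mathbf p)\le n$.* Put mass $n/(aI(\Delta))$ on the core. Spread mass $\xi$ uniformly on each of $D_1,\dots,D_{M+m}$. This allocation $\lambda^*$ has size at most $n$.

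Suppose that $d\ge0$ makes $p_t$ unsafe and $\sum_x\lambda^*_xI(d_x)<1$. The core term and (1) give $d_o\le C\Delta\sqrt{a/n}$. So (5) gives $\operatorname{avg}_{S_t}v\le C\sqrt{a/n}$.

For $0\le j<m$, the set $D_{t+j}$ is a fraction $k^{-1}(1-1/k)^j\ge k^{-1}e^{-j/a}$ of $S_t$. Using $e^{m/a}\le\sqrt n/a^3$, the average $\bar v_j$ of $v$ on this set satisfies

$$
\bar v_j\le Ca^{3/2}n^{-1/2}e^{j/a}\le a^{-1}e^{-(m-j)/a}.
$$

By Jensen's inequality, $D_{t+j}$ contributes at least $\xi I(\rho(1-\bar v_j))$ to the sum.

- Under M1, $I$ is Lipschitz on $[0,\rho]$. The $m$ sets contribute at least $\xi mI(\rho)(1-C/a)$.
- Under M0, (2) gives $I(\rho(1-\bar v_j))\ge\rho(m-j)/a$. The $m$ sets contribute at least $\xi\rho m^2/(2a)$.

Since $m\ge(1-C\eta)a^2/2$, the total in either case is at least $(1-C\eta)\,\xi\gamma Ha^2$. This is at least $1$ for a suitable $C_1$, a contradiction. So $\lambda^*$ covers the stream.

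*Some such stream is expensive online.* We may assume that the certifier has finite cost on all these streams. Take the rule given by Theorem 1. After release $t$, choose $i_t$ so that $\lambda^t(D_t)\ge\lambda^t(S_t)/k$. This is legitimate because $\lambda^t$ depends only on $i_1,\dots,i_{t-1}$. Choose the digits after $i_M$ arbitrarily.

If $\|\lambda^M\|>na$, we are done. Otherwise $\lambda_o^t\le na/I(\Delta)$ for every $t$. Consider the world with

$$
d_o=\frac{\Delta}{a\sqrt n},\qquad v_x=\frac{1-w}{a\sqrt n}\quad(x\in S_t),
$$

and no drift elsewhere. It is unsafe by (5). By (1), its core term is at most $C/a$. On $S_t$ we have $I(d_x)\le(1+C\eta)H$, by monotonicity under M1 and by (2) under M0. As $\lambda^t$ covers $p_t$, it follows that $\lambda^t(S_t)\ge(1-C\eta)/H$.

The sets $D_t$ are disjoint and the allocations increase. So (4) gives

$$
\|\lambda^M\|\ge(1-C\eta)\frac{I(\Delta)M}{kH}\ge(1-C\eta)\frac{n}{\xi kH}\ge(1-C\eta)\,\gamma na .
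$$

Since $\mathbb E_0N=A\|\lambda^M\|$, this is the claim. $\square$

### A.3 Proofs for Section 5

Sums within a step run over the support of the current release $p$. Write $G=\sum_xg_x$, so that the step adds mass $G/b^2$. Under M0 the construction gives

$$
\theta p_xe^{-y_x}=\nu_xJ'(y_x),\qquad \sum_xp_xe^{-y_x}=1-w. \tag{6}
$$

A vector $y'$ with entries in $[0,\infty]$ is unsafe exactly when $\sum_xp_xe^{-y'_x}\le1-w$.

**Lemma 6 (Steps are small).** In every step, $I(d_x)\le b$ for all $x$, and $G\le1+C/b$.

*Proof.* Under M1, $I(d_x)\le I(\rho)\le b$ and $G=\sum_x\lambda_xI(d_x)+1/b<1+1/b$.

Under M0, $I(d_x)\le J(\ell)\le\ell\le b-1$. Let $U=\{x:\nu_x>\lambda_x\}$ and $z=\nu(U)$. On $U$ we have $y_x=\ell$. Therefore

$$
p(U)\le2w,\qquad z\le G/J(\ell)\le G,\qquad z=\theta p(U)/\psi(\ell)\le C\theta we^{-\ell}.
$$

Summing (6), and using (2) and the Cauchy–Schwarz inequality,

$$
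\theta(1-w)=\sum_x\nu_xJ'(y_x)\le C\sqrt{(|\lambda|+z)G}.
$$

Now $w^2|\lambda|\le C\|\lambda\|\le Ce^b$ and $e^{-\ell}=b^{-2}e^{-b/2}$. Hence $z\le Cb^{-2}(\sqrt G+G)$.

For $x\notin U$, (6) says that $y_x$ minimizes the convex function $y\mapsto\lambda_xJ(y)+\theta p_xe^{-y}$. So every unsafe $y'$ satisfies

$$
\begin{aligned}
\sum_{x\notin U}\lambda_xJ(y'_x)&\ge\sum_{x\notin U}\lambda_xJ(y_x)+\theta\sum_{x\notin U}p_x\big(e^{-y_x}-e^{-y_x'}\big)\\
&\ge G-zJ(\ell)-\theta p(U)e^{-\ell}\\
&=G-z\big(J(\ell)+J'(\ell)\big)\ \ge\ G-bz .
\end{aligned}
$$

A step occurs only when $F_p(\lambda)<1$. Thus $G\le1+C(\sqrt G+G)/b$, which implies $G\le1+C/b$. $\square$

Now fix a cover $\lambda^*$ of the whole stream with $\|\lambda^*\|=n\ge n_0$. Put $a=\ln n$ and $\eta=(\ln a)/a$. Call a step *counted* if it starts with $n\le\|\lambda\|\le na$. In such a step, $a\le b\le a+\ln a$.

**Lemma 7 (Steps make progress).** There is a bounded, concave, nondecreasing function $f$ on $[0,\infty)$, with $f(0)=0$, that has the following two properties.

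1. In every counted step, $\sum_xg_xf(u_x)\ge(1-C\eta)G$, where $u_x=\lambda^*_x/\nu_x$.
2. The function $\varphi(r)=\int_0^rf(1/z)\,\mathrm dz$ satisfies $\varphi(2a)\le\gamma a+C\ln a$.

*Proof under M1.* Let $B=a^2\sqrt n$ and $f(u)=\min\{u,B\}$. For $r\ge1$ we have $\varphi(r)=1+\ln(Br)$, which gives property 2.

With $X=\{x:u_x>B\}$,

$$
\sum_xg_xf(u_x)=B\sum_{x\in X}g_x+\sum_{x\notin X}\lambda_x^*I(d_x).
$$

If the first term is at least $1$, property 1 follows from Lemma 6. Otherwise, $g_x\ge p_xd_x/(b\Delta)$ gives $\sum_{x\in X}p_xd_x\le b\Delta/B$. Set $d$ to zero on $X$ and apply Lemma 5 to $\lambda^*$ with $\sigma=b/B$. The second term is then at least $1-Cb\sqrt n/B\ge1-C/a$. Lemma 6 again gives property 1.

*Proof under M0.* Put

$$
h=\tfrac12a+3\ln a,\qquad K=2h+2,\qquad B=Ke^h .
$$

In a counted step, $y_x\le\ell\le h$. Write $\bar u=\min\{\max\{u,1\},B\}$ and define

$$
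f(u)=\min\{u,B\}\,\frac{1+\ln(B/\bar u)}h .
$$

Its slope is $(1+\ln B)/h$ on $(0,1)$, then $\ln(B/u)/h$ on $(1,B)$, and then zero. So $f$ is concave and nondecreasing. For $r\ge1$,

$$
\varphi(r)=\int_{1/r}^\infty\frac{f(u)}{u^2}\,\mathrm du=\frac{(1+\ln B)(1+\ln r)+\frac12(\ln B)^2}{h}.
$$

Since $\ln B=h+O(\ln a)$, we get $\varphi(2a)=h/2+O(\ln a)=a/4+O(\ln a)$. This is property 2.

For property 1, first suppose that $\sum_xg_x\bar u_x>KG/2$. Since $f(u)\ge(\bar u-1)/h$,

$$
\sum_xg_xf(u_x)\ge(K/2-1)G/h=G .
$$

Otherwise $\sum_xg_x\bar u_x\le KG/2$. Define a new world by

$$
y_x'=c_xy_x,\qquad c_x=\frac{\ln(B/\bar u_x)}h\in[0,1+C\eta].
$$

As $y_x/h\in[0,1]$, Bernoulli's inequality gives

$$
e^{y_x-y'_x}-1=(\bar u_x/K)^{y_x/h}-1\le\frac{y_x}h\Big(\frac{\bar u_x}K-1\Big).
$$

By (2), $g_x\le\nu_xy_xJ'(y_x)\le2g_x$. Combining these bounds with (6),

$$
\theta\sum_xp_x\big(e^{-y_x'}-e^{-y_x}\big)=\sum_x\nu_xJ'(y_x)\big(e^{y_x-y_x'}-1\big)\le\frac1h\Big(\frac2K\sum_xg_x\bar u_x-G\Big)\le0 .
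$$

So $y'$ is unsafe. Since $\lambda^*$ covers $p$, (2) gives

$$
1\le\sum_x\lambda_x^*J(c_xy_x)\le(1+C\eta)\sum_xg_xu_xc_x\le(1+C\eta)\sum_xg_xf(u_x).
$$

The last inequality uses $c_x=0$ when $u_x\ge B$. Lemma 6 now gives property 1. $\square$

**Proof of Theorem 3.** Covers can be scaled up, the claimed bound is continuous in $n$, and the rule does not use $n$. We may therefore assume that a cover $\lambda^*$ of size exactly $n$ exists. With $f$ and $\varphi$ from Lemma 7, define

$$
\Phi(\lambda)=\sum_x\int_0^{\lambda_x}f(\lambda_x^*/z)\,\mathrm dz=\sum_{x:\lambda_x^*>0}\lambda_x^*\,\varphi(\lambda_x/\lambda_x^*).
$$

This potential starts at zero and never decreases. As $\varphi$ is concave and nondecreasing, Jensen's inequality gives

$$
\Phi(\lambda)\le|\lambda^*|\,\varphi(\|\lambda\|/n). \tag{7}
$$

By Lemma 6, a step raises $\lambda_x$ to at most $(1+1/b)\nu_x$. Concavity and $f(0)=0$ give $f(u/(1+1/b))\ge f(u)/(1+1/b)$. A counted step therefore increases $\Phi$ by at least

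$$
\sum_x\frac{g_x}{b^2}\cdot\frac{f(u_x)}{1+1/b}\ge(1-C\eta)\frac G{b^2}.
$$

This is $1-C\eta$ times the mass that the step adds.

Each step adds size at most $C$, and the arrival terms $2^{-t}p_t$ add size at most $C$ in total. Consider any moment up to and including the first one, if there is one, at which $\|\lambda\|>na$. At that moment $\|\lambda\|\le2na$. The steps that started below size $n$ have added at most $n+C$, and all other steps so far were counted. By (7) and Lemma 7,

$$
\|\lambda\|\le n+C+(1+C\eta)\,n\,\varphi(2a)\le n(\gamma a+C\ln a).
$$

The right side is less than $na$. So the size never exceeds $na$, and the bound holds at all times.

It remains to check termination. During release $t$ we have $\nu\ge2^{-t}p_t$, so Jensen's inequality gives $G\ge2^{-t}I(\Delta)$. Also $b\le a+\ln a$. Each step of this release thus adds mass bounded away from zero, and the loop ends. The statement about labels follows from Theorem 1. $\square$

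**Proof of Corollary 4.** If $\rho<\Delta$, no allowed world makes a release unsafe, so everything can be certified without labels.

For $\rho\ge\Delta$, let $r(M)$ be the infimum over online rules of $\sup_{\mathbf p}\|\lambda^M\|/n(\mathbf p)$. Adding $p_t/I(\Delta)$ at each release shows that $r(M)\le M$. Near-optimal online and clairvoyant rules thus have sizes bounded in terms of $M$. For them, the error $\varepsilon$ in Theorem 1 tends to zero uniformly over streams of length $M$. The two parts of that theorem give $\mathcal R_\delta(M)\to r(M)$.

Let $\rho>\Delta$. Theorem 3 and $1\le n(\mathbf p)\le M$ give $r(M)\le\gamma\ln M+O(\ln\ln M)$. For the reverse inequality, use the construction in Theorem 2, whose proof applies to every online rule. Take $n=cM/(\ln M)^3$ for a small constant $c>0$. The hard stream has at most $M$ releases, and we pad it by repeating the last one. Hence

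$$
r(M)\ge\gamma\ln n-C\ln\ln n=\gamma\ln M-O(\ln\ln M).
$$

Let $\rho=\Delta$. A release is now unsafe only if $d_x=\Delta$ on its whole support. So $\lambda$ covers $p$ exactly when $I(\Delta)\lambda(\operatorname{supp}p)\ge1$.

Start with a set of $k^M$ cells, and let each release be uniform on the current set. After each release, split that set into $k$ equal parts and keep the part with the least allocated mass. Each discarded set carries size at least $1-1/k$, so $\|\lambda^M\|\ge M(1-1/k)$. Mass $1/I(\Delta)$ on one surviving cell covers every release, so $n(\mathbf p)=1$. Letting $k\to\infty$ gives $r(M)=M$. $\square$
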